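# Stable Subspace Clustering from 2r − k Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Tu, Xu, and Zhang showed that data of rank $r$ on $k$ independent subspaces can be clustered exactly from $2r-k$ selected instances. Their guarantee is qualitative: a well-connected cluster may be almost disconnected after selection. We ask how many weighted instances are needed to preserve how strongly the clusters are connected and separated. We prove that $2r-k$ is the exact threshold. With one instance fewer, the distortion can be arbitrarily large. With $2r-k+t$ instances, distortion $O((1+r/(t+1))^2)$ is achievable in time linear in the number of instances. Distortion $1+\varepsilon$ is achievable with $O(r/\varepsilon^2)$ instances, which is optimal. The last bound follows from a more general theorem: every sum of squared commutator norms of $r\times r$ matrices has a spectral sparsifier with $O(r/\varepsilon^2)$ terms, although it is a quadratic form in $r^2$ variables.

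## Introduction

In subspace clustering, $n$ vectors lie on or near a union of $k$ subspaces, and the task is to group them by subspace. The standard methods build an $n\times n$ affinity graph and cut it. Wang et al. (2014) avoid this cost with three steps: selection, clustering, and classification. They select a basis and at most $r-k$ further instances that link the basis vectors of each subspace together.

This rule preserves which cuts of the graph have weight zero. Spectral clustering also depends on which cuts are small, and on the gap above the first few Laplacian eigenvalues. The rule controls neither. It is therefore natural to ask: *how many instances must be selected if the graph computed from them alone is to be as reliable as the graph of all the data?*

The quantity to be preserved is a quadratic form on $r\times r$ matrices, so general sparsification theorems suggest order $r^2$ instances. We show that the count of Wang et al. already suffices, if the instances are chosen and weighted differently. Our contributions are as follows.

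- We prove that $2r-k$ is the smallest budget for which the distortion can be bounded independently of the data. For every fixed $\delta>0$, a budget of $2r-k+\delta r$ gives constant distortion. An excess linear in $r$ is necessary for this when $k\le r/2$.
- We sparsify every sum $\sum_i\|AM_i-N_iB\|_F^2$ to a number of terms linear in the side lengths of the unknown matrices $A,B$. This gives the optimal $O(r/\varepsilon^2)$ bound for data selection, and it applies to arbitrary families of matrices.
- We show that bounded distortion preserves every normalized Laplacian eigenvalue up to a constant factor and makes the classification step stable. No sampling model, separation condition, or spectral gap is assumed.

We first define distortion and review earlier work. We then describe the method and state its guarantees and the lower bounds. The proofs follow the references.

## Notation and Assumptions

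Let $X=[x_1,\dots,x_n]$ have rank $r$ and no zero column, and let $P=X^\dagger X=[p_{ij}]$. The *graph of $X$* has edge weights $p_{ij}^2$, including loops, so vertex $i$ has degree $p_{ii}$. Put
$$\operatorname{vol}(T)=\sum_{i\in T}p_{ii},\qquad \operatorname{cut}(T)=\sum_{i\in T,\,j\notin T}p_{ij}^2 .$$
The *total cut* of a partition is the sum of the cuts of its classes. Let $\lambda_1(X)\le\lambda_2(X)\le\cdots$ be the eigenvalues of the normalized Laplacian, followed by infinitely many ones.

Replacing $X$ by its matrix of right singular vectors changes neither $P$ nor any linear dependence. We therefore assume that the data are *whitened*: $x_i\in\mathbb R^r$ and $XX^T=I$. With $S_T=\sum_{i\in T}x_ix_i^T$, we have $\operatorname{vol}(T)=\operatorname{tr}S_T$ and $\operatorname{cut}(T)=\operatorname{tr}(S_T-S_T^2)$. Expanding the squares gives, for every $r\times r$ matrix $A$,
$$\sum_i\|Ax_i-\mathbf 1_T(i)x_i\|^2=\operatorname{cut}(T)+\|A-S_T\|_F^2. \tag{1}$$

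Exact subspace clustering rests on two assumptions.

**Assumption 1.** The sum of the $k$ subspaces is direct.

**Assumption 2.** The instances of one subspace cannot be split into two nonempty sets whose spans meet only in $0$.

By (1), $\operatorname{cut}(T)=0$ exactly when $T$ and its complement span complementary subspaces. Thus the assumptions say that the clusters are the connected components of the graph. For arbitrary data we let $k$ denote the number of components. Noisy data usually have $k=1$, and their clusters appear as small cuts. All our results cover this case.

Let $u_i=x_i/\|x_i\|$ and define $D_i:\mathbb R^{r\times r}\to u_i^\perp$ by $D_iA=(I-u_iu_i^T)Ax_i$. Put $L_i=D_i^TD_i$ and $L=\sum_iL_i$. The *energy*
$$E(A)=\langle A,LA\rangle=\sum_i\operatorname{dist}(Ax_i,\mathbb Rx_i)^2$$
measures how far the instances are from being eigenvectors of $A$. It vanishes, for example, on the projection onto one subspace along the others.

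We have $E(A)=\|A\|_F^2-\sum_i\langle A,u_ix_i^T\rangle^2$. The Gram matrix of the matrices $u_ix_i^T$ is the normalized adjacency matrix $[p_{ij}^2/\sqrt{p_{ii}p_{jj}}]$. Consequently,
$$\text{the eigenvalues of }L\text{ are }\lambda_1(X),\dots,\lambda_{r^2}(X),\text{ and }\lambda_j(X)=1\text{ for }j>r^2. \tag{2}$$
In particular, $\mathcal K=\ker L$ has dimension $k$.

A *selection* is a weight vector $w\ge0$, and its *size* is the size of its support. The selected data $X_w$ have columns $\sqrt{w_i}\,x_i$ for $w_i>0$. We write $S_w,E_w$ for the weighted sums, and $S_J,L_J,E_J$ for sums over a set $J$.

**Definition.** A selection has *distortion at most $\kappa$* if
$$I\preceq S_w\preceq\kappa I\qquad\text{and}\qquad E(A)\le E_w(A)\le\kappa E(A)\quad\text{for all }A.$$

Running times count real arithmetic operations after whitening. Eigendecomposition is treated as a polynomial-time primitive.

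## Related Work

### Data Selection for Subspace Clustering

The matrix $P$ is the shape interaction matrix of Costeira and Kanade (1998). It is also the solution of noiseless low-rank representation (Liu et al. 2013). The correspondence behind (2) is known from frame scaling (Kwok, Lau, and Ramachandran 2021).

Besides Wang et al. (2014), exact guarantees are known for exemplar selection (You et al. 2020) and CUR sampling (Hamm and Huang 2020). Their clustering guarantees concern the zero pattern of the affinities. For the zero pattern alone, $2r-k$ is not optimal: a theorem of Murty (1974) saves one more instance in each subspace of dimension at least three.

### Spectral Sparsification

Batson, Spielman, and Srivastava (2012) preserve the covariance with $O(r/\varepsilon^2)$ instances, but preserving the covariance need not keep a cluster connected. For sums of positive semidefinite matrices, de Carli Silva, Harvey, and Sato (2016) obtain size linear in the rank of the sum, as do Reis and Rothvoss (2026) and Friedland (2026). Since $L$ has rank $r^2-k$, these bounds give $O(r^2/\varepsilon^2)$ here. Basu et al. (2025) replace the rank by a connectivity threshold, which must be estimated for each family, and lose two logarithmic factors.

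Our proofs borrow several techniques. Greedy deletion followed by a barrier method is the plan used by Jambulapati and Sidford (2021) for rank-one sums; see also Kolla et al. (2010) and Avron and Boutsidis (2013). Determinant exchange goes back to Fedorov (1972). Projecting a random point to obtain a partial coloring is due to Rothvoss (2017), and Reis and Rothvoss (2023) obtain partial colorings from volume bounds. Lemma 5 combines Stein's (1981) identity with properties of the log-determinant barrier that Friedland (2026) also uses.

The new ingredients are a reduction from $r^2$ to $2r$ dimensions by random bilinear slices (Lemma 6), and a ratio of determinants whose degree is exactly $2r-k$ (Lemma 8).

## Methodology

Algorithm 1 keeps the three steps of Wang et al. Any denoising may be performed beforehand.

> **Algorithm 1: Stable Subspace Clustering**
>
> 1. **Input:** whitened data $X$ and an integer $t\ge0$.
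> 2. **Selection:** compute $w$ by Algorithm 2.
> 3. **Clustering:** partition the graph of $X_w$ by a base method.
> 4. **Classification:** for every $l\in[n]$, compute $b=X_w^\dagger x_l$. Assign $l$ to the class whose block of $b$ has the largest norm.

### Coarse Selection

The first stage uses only the fact that each term of the energy is the squared residual of a Sylvester equation.

**Theorem 1.** *Let $M_i\in\mathbb R^{p\times b}$ and $N_i\in\mathbb R^{a\times q}$ for $i\in[n]$. For $A\in\mathbb R^{a\times p}$ and $B\in\mathbb R^{q\times b}$, put*
$$f_i(A,B)=\|AM_i-N_iB\|_F^2 .$$
*For every $0<\varepsilon\le1$ there are weights $w\ge0$, of which $O((p+q)/\varepsilon^2)$ are nonzero, such that*
$$\sum_if_i\le\sum_iw_if_i\le(1+\varepsilon)\sum_if_i\quad\text{for all }A,B.$$
*They can be found in expected polynomial time. In particular, every data matrix has a selection of size $O(r/\varepsilon^2)$ and distortion at most $1+\varepsilon$, computable in expected time $n\cdot\operatorname{poly}(r)$.*

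Taking $N_i=M_i$ and $B=A$ sparsifies $\sum_i\|AM_i-M_iA\|_F^2$ for arbitrary $r\times r$ matrices. This form underlies approximate simultaneous block diagonalization (Maehara and Murota 2011). Complex matrices are covered by writing them as real matrices of twice the size. Hence every Lindblad generator $-\sum_i[H_i,[H_i,\cdot\,]]$ with Hermitian $r\times r$ jump operators is spectrally approximated by $O(r/\varepsilon^2)$ of its own terms.

### Data Selection

Call $J$ *complete* if $S_J\succ0$ and $\ker L_J=\mathcal K$. For a complete set, define the *score* of any instance $i$ by
$$s_i(J)=\operatorname{tr}(L_J^\dagger L_i)-(r-2)\,x_i^TS_J^{-1}x_i .$$
Lemma 8 shows that this score bounds the influence of $i$ on both the covariance and the energy, and that
$$\sum_{i\in J}s_i(J)=2r-k.$$
So a complete set with more than $2r-k$ members always has a member of score below one. Such a member can be deleted at a controlled cost.

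> **Algorithm 2: Data Selection**
>
> 1. Apply Theorem 1 with $\varepsilon=1$, leaving $n_0=O(r)$ instances. Absorb the square roots of their weights into the vectors.
> 2. Set $\tau=\lfloor t/3\rfloor$, $m=2r-k+\tau$, and $\sigma=2(m+1)/(\tau+1)$. If $n_0\le m$, return the current selection.
> 3. Set $J=[n_0]$. While $|J|>m$, delete a member of least score.
> 4. While some $i\notin J$ has $s_i(J)>\sigma$, add $i$, recompute the scores, and delete a member of least score.
> 5. If $\tau\ge1$, add two sets of at most $\tau$ instances each, using Lemma 9 as specified in the proof of Theorem 2.
> 6. Multiply the weights of the retained instances by $\kappa_0=1+1806\,\sigma n_0/\max\{\tau,1\}$.

**Theorem 2.** *For every data matrix and every integer $t\ge0$, Algorithm 2 returns a selection of size at most $2r-k+t$ and distortion*
$$O\!\left(\Big(1+\frac r{t+1}\Big)^2\right).$$
*Its expected running time is $n\cdot\operatorname{poly}(r)$.*

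## Theoretical Analysis

We first explain what bounded distortion guarantees, and then show that the budgets above are necessary.

### Stability of Clustering and Classification

Cuts and volumes of selected instances are measured in the graph of $X_w$. This graph is computed without the other instances.

**Theorem 3.** *Let $w$ have distortion at most $\kappa$.*

*(a) For every $j$, $\ \kappa^{-2}\lambda_j(X)\le\lambda_j(X_w)\le\kappa^2\lambda_j(X)$.*

*(b) If the base method returns a partition with total cut $\gamma$, then Algorithm 1 returns a partition of all instances with total cut at most $3\kappa^2\gamma$.*

*(c) Conversely, a partition of all instances with total cut $\gamma$ yields a partition of the selected instances with total cut at most $3\kappa\gamma$.*

*In (b) and (c), the square root of the volume of each class decreases by at most $3\kappa\sqrt\gamma$.*

The last statement prevents small cuts from being obtained by collapsing classes. For $\gamma=0$, parts (a) and (b) recover exact subspace clustering.

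### Lower Bounds

**Theorem 4.** *(a) For all $1\le k\le r$ and $\kappa\ge1$, there are data of rank $r$ with $k$ components for which every selection of distortion at most $\kappa$ has size at least*
$$2r-k+\max\Big\{0,\ \frac{r-k+1}{22\kappa}-1\Big\}.$$

*(b) For every $r$, there are data of rank $r$ for which every selection of distortion at most $1+\varepsilon$ has size at least $\min\{r^2/4,\ r/(8\varepsilon^2)\}$.*

## Conclusions

In the worst case, stable data selection becomes possible at exactly $2r-k$ instances. An excess proportional to $r$ gives constant distortion. For $\varepsilon\ge r^{-1/2}$, distortion $1+\varepsilon$ requires and is achieved by order $r/\varepsilon^2$ instances.

We have not determined the rate just above the threshold. For $k\le r/2$ and $t\le r$, the optimal distortion lies between order $r/(t+1)$ and its square. Our absolute constants are very large, and we report no experiments. The guarantees concern the low-rank representation graph and make no claim about sparse subspace clustering.

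## Proof of Theorems

### Key Lemmas

Throughout, $g$ is a standard Gaussian vector. For a cone $\mathcal C\subset\mathbb R^m$, put
$$h_{\mathcal C}(g)=\sup\{\langle g,y\rangle:y\in\mathcal C,\ \|y\|\le1\}.$$

**Lemma 5.** *Let $v_1,\dots,v_m\in\mathbb R^\rho$, let $y(Z)=(v_i^TZv_i)_i$, and let $\mathcal C=\{y(Z):Z\succeq0\}$. Then $\mathbb E\,h_{\mathcal C}(g)^2\le4\rho$.*

*Proof.* We may assume that the $v_i$ span $\mathbb R^\rho$. On $Z\succ0$, consider
$$\langle g,y(Z)\rangle-\tfrac12\|y(Z)\|^2+2\log\det Z .$$
This function has negative definite Hessian and tends to $-\infty$ at the boundary and at infinity. Its unique maximizer $Z$ depends smoothly on $g$. With $y=y(Z)$, it satisfies
$$\sum_i(g_i-y_i)v_iv_i^T=-2Z^{-1}. \tag{3}$$
Pairing (3) with any $Z'\succeq0$ gives $\langle g,y(Z')\rangle\le\langle y,y(Z')\rangle$. Hence $h_{\mathcal C}(g)\le\|y\|$. Pairing it with $Z$ gives $\langle g,y\rangle=\|y\|^2-2\rho$.

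Differentiating (3) gives $dy=H(dg-dy)$, where $H_{ij}=\frac12(v_i^TZv_j)^2$. The Schur product theorem gives $H\succeq0$. So the Jacobian $(I+H)^{-1}H$ of $g\mapsto y$ has norm at most one, and its trace is at most $\operatorname{tr}H=\|y\|^2/2$. Gaussian integration by parts yields
$$\mathbb E\|y\|^2-2\rho=\mathbb E\langle g,y\rangle\le\tfrac12\mathbb E\|y\|^2 .$$
Thus $\mathbb E\|y\|^2\le4\rho$. □

In the next two lemmas, $f_1,\dots,f_m$ are forms as in Theorem 1, $F_i$ is the symmetric matrix of $f_i$, and $\rho=p+q$. Their *cone* is $\{(\operatorname{tr}F_iY)_i:Y\succeq0\}$. It consists of the finite sums of vectors $(f_i(A,B))_i$. Nonnegative multiples of these forms are again forms of the same kind.

**Lemma 6.** *The cone $\mathcal C$ of $f_1,\dots,f_m$ satisfies $\mathbb E\,h_{\mathcal C}(g)\le6\sqrt\rho$.*

*Proof.* Let $\omega=(\xi,\eta)$ consist of independent uniform sign vectors in $\mathbb R^a$ and $\mathbb R^b$. For any matrix $W$,
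$$\mathbb E(\xi^TW\eta)^2=\|W\|_F^2,\qquad \mathbb E(\xi^TW\eta)^4\le3\,\mathbb E\|W\eta\|^4\le9\|W\|_F^4,$$
by the fourth-moment Khintchine inequality and Minkowski's inequality.

Take $y\in\mathcal C$, say $y_i=\sum_lf_i(A_l,B_l)$, and put
$$y_i^\omega=\sum_l\big(\xi^T(A_lM_i-N_iB_l)\eta\big)^2 .$$
Then $\mathbb E_\omega y^\omega=y$, and Minkowski's inequality gives $\mathbb E_\omega\|y^\omega\|^2\le9\|y\|^2$. Moreover,
$$\xi^T(A_lM_i-N_iB_l)\eta=\big\langle(A_l^T\xi,\ B_l\eta),\ (M_i\eta,\ -N_i^T\xi)\big\rangle .$$
So $y^\omega$ lies in the cone $\mathcal C_\omega$ that Lemma 5 associates with the vectors $(M_i\eta,-N_i^T\xi)\in\mathbb R^\rho$. This cone does not depend on $y$. Therefore
$$\langle g,y\rangle\le\mathbb E_\omega\big[h_{\mathcal C_\omega}(g)\|y^\omega\|\big]\le3\|y\|\big(\mathbb E_\omega h_{\mathcal C_\omega}(g)^2\big)^{1/2}.$$
Take the supremum over $\|y\|\le1$, average over $g$, and apply Jensen's inequality and Lemma 5. □

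**Lemma 7.** *Let $F=\sum_iF_i$, $\delta=2^{17}\sqrt{\rho/m}$, and $R=2^{13}$. Let $c$ be uniform in $[-R,R]^m$, and let $z$ be the point nearest to $c$ in*
$$\mathcal P=\Big\{z\in[-1,1]^m:\ -\delta F\preceq\sum_iz_iF_i\preceq\delta F\Big\}.$$
*With probability at least $1/2$, at least $m/2$ coordinates of $z$ equal $\pm1$.*

*Proof.* Restrict all matrices to the range of $F$, so that the origin is strictly feasible. The optimality conditions give
$$c-z=y^+-y^-+v.$$
Here $y^\pm$ lie in the cone of the forms and satisfy $\langle y^\pm,z\rangle=\pm\delta\|y^\pm\|_1$. Also $\langle v,z\rangle\ge0$, and $v$ vanishes on $U=\{i:|z_i|<1\}$. Consequently,
$$\delta(\|y^+\|_1+\|y^-\|_1)\le\langle c-z,z\rangle\le Rm .$$
The positive integers $d_i=1+\lfloor\delta(y_i^++y_i^-)/R\rfloor$ thus have sum at most $2m$ and product at most $2^m$. There are at most $\binom{2m}m\le4^m$ such vectors $d$.

Let $\mathcal G$ be the intersection of $[0,R/\delta]^U$ with the cone of $(f_i/d_i)_{i\in U}$. Then
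$$(c_i/d_i)_{i\in U}\in\Omega:=[-1,1]^U+\mathcal G-\mathcal G. \tag{4}$$
We bound the probability of (4) for fixed $d$ and fixed $U$ with $u=|U|>m/2$. Points of $\mathcal G$ have norm at most $R\sqrt u/\delta$, so Lemma 6 gives
$$\mathbb E\sup_{x\in\Omega}\langle g,x\rangle\le u+12R\sqrt{u\rho}/\delta .$$
Urysohn's inequality states that a bounded convex set $\Omega\subset\mathbb R^u$ satisfies
$$\big(|\Omega|/|B_2^u|\big)^{1/u}\le\mathbb E\sup_{x\in\Omega}\langle g,x\rangle\big/\mathbb E\|g\|,$$
where $|\cdot|$ is Lebesgue measure. Since $|B_2^u|^{1/u}\le\sqrt{2\pi e/u}$ and $\mathbb E\|g\|\ge\sqrt{2u/\pi}$, we obtain $|\Omega|^{1/u}\le6(1+12R\sqrt{\rho/u}/\delta)$. Hence (4) has probability at most
$$\frac{2^m|\Omega|}{(2R)^u}\le2^m\Big(\frac3R+\frac{36\sqrt{\rho/u}}\delta\Big)^u\le2^m2^{-10u}\le2^{-4m}.$$
A union bound over the at most $8^m$ pairs $(d,U)$ completes the proof. □

The next lemma does not require whitened vectors. For complete $J$, define
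$$\Phi(J)=\frac{\det(L_J|_{\mathcal K^\perp})}{(\det S_J)^{r-2}} .$$

**Lemma 8.** *Let $J$ be complete and write $s_i=s_i(J)$.*

*(a) For every $i$, $\ x_ix_i^T\preceq s_iS_J$ and $L_i\preceq s_iL_J$.*

*(b) $\sum_{i\in J}s_i=2r-k$.*

*(c) Adding $i\notin J$ multiplies $\Phi$ by at least $1+s_i$. If $i\in J$ and $s_i<1$, then deleting $i$ leaves a complete set and multiplies $\Phi$ by at least $1-s_i$.*

*(d) There are linear maps $A\mapsto A'$ and $C_i$ such that, with $z=L_J^{1/2}A$,*
$$D_iA=A'x_i+C_iz,\qquad\sum_{j\in J}\|A'x_j\|^2\le E_J(A),\qquad\|C_i\|_F^2\le s_i .$$

*Proof.* Let $\mathcal N$ be the operator $A\mapsto AS_J$. Its quadratic form is $\sum_{j\in J}\|Ax_j\|^2$, so $L_J\preceq\mathcal N$. Hence
$$\Gamma=L_J^{1/2}\mathcal N^{-1}L_J^{1/2}\quad\text{satisfies}\quad0\preceq\Gamma\preceq I.$$
Put $a_i=x_i^TS_J^{-1}x_i$ and $G_i=D_i(L_J^\dagger)^{1/2}$. Since $D_i$ vanishes on $\mathcal K$, we have $D_i=G_iL_J^{1/2}$. For $v\perp u_i$ we have $D_i^Tv=vx_i^T$. Therefore, on the $(r-1)$-dimensional space $u_i^\perp$,
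$$G_i\Gamma G_i^T=D_i\mathcal N^{-1}D_i^T=a_iI.$$
It follows that
$$G_iG_i^T=a_iI+\Delta_i,\qquad\Delta_i=G_i(I-\Gamma)G_i^T\succeq0,\qquad s_i=a_i+\operatorname{tr}\Delta_i .$$
Thus $a_i\le s_i$ and $G_iG_i^T\preceq s_iI$, which proves (a).

For (b), the definition of the scores gives $\sum_{i\in J}s_i=(r^2-k)-(r-2)r=2r-k$.

For (c), completeness after deletion follows from (a). Let $\theta=1$ for addition and $\theta=-1$ for deletion, and let $\mu_l$ be the eigenvalues of $\Delta_i$. By the matrix determinant lemma, $\Phi$ is multiplied by
$$\frac{\det(I+\theta G_iG_i^T)}{(1+\theta a_i)^{r-2}}=(1+\theta a_i)\prod_{l=1}^{r-1}\Big(1+\frac{\theta\mu_l}{1+\theta a_i}\Big)\ge1+\theta s_i .$$
The last step uses $\prod_l(1+b_l)\ge1+\sum_lb_l$ for numbers $b_l>-1$ of one sign.

For (d), set $A'=\mathcal N^{-1}L_J^{1/2}z$. Then
$$\sum_{j\in J}\|A'x_j\|^2=\langle z,\Gamma z\rangle\le\|z\|^2=E_J(A),$$
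and hence $\|A'x_i\|^2\le a_i\|z\|^2$. Since $D_iA=G_iz$ and $D_iA'=G_i\Gamma z$, we may take
$$C_iz=G_i(I-\Gamma)z-u_iu_i^TA'x_i .$$
The two terms have orthogonal ranges. The first has squared Frobenius norm at most $\operatorname{tr}\Delta_i$, because $(I-\Gamma)^2\preceq I-\Gamma$. The second has rank at most one and squared norm at most $a_i$. □

**Lemma 9.** *Let $\tau\ge1$ be an integer, $K\ge1$, and $M\succ0$. Let $0\preceq Q_i\preceq M$ for $i\in U$, where $|U|\le K\tau$, and write $Q_T=\sum_{i\in T}Q_i$. Suppose that*
$$Q_U\preceq KM+G,\qquad G\succeq0,\qquad\operatorname{tr}(M^{-1}G)\le K\tau .$$
*Then one can find, in polynomial time, a set $T\subset U$ with $|T|\le\tau$ and $Q_U\preceq21K(M+Q_T)$.*

*Proof.* By congruence, assume $M=I$. Let $H$ be the positive part of $Q_U-KI$. Then $H\preceq Q_U\preceq H+KI$ and $\operatorname{tr}H\le\operatorname{tr}G\le K\tau$.

Put $\eta=1/(20K\tau)$ and start with $T=\emptyset$. After $j$ steps we maintain
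$$|T|\le j,\qquad V_0=(I+Q_T-j\eta H)^{-1}\succ0,\qquad\Psi=\operatorname{tr}(HV_0)\le K\tau+j .$$

Suppose $j<\tau$. Put $\ell=(j+1)\eta\le1/(20K)$ and $V=(I+Q_T-\ell H)^{-1}$. Since $\eta\Psi\le1/10$, this inverse exists and $V_0\preceq V\preceq2V_0$. Write $\Psi'=\operatorname{tr}(HV)$ and $\zeta=\operatorname{tr}(HVHV)$. Then $\Psi'\le4K\tau$, and the identity $V-V_0=\eta V_0HV$ gives $\Psi'\le\Psi+\eta\zeta$.

By the Woodbury formula, adding $i$ to $T$ lowers $\Psi'$ by at least $\alpha_i/(1+\beta_i)$, where
$$\alpha_i=\operatorname{tr}(Q_iVHV),\qquad\beta_i=\|Q_i^{1/2}VQ_i^{1/2}\|.$$
Since $Q_U\succeq H$ and $Q_T\preceq V^{-1}+\ell H$,
$$\sum_{i\in U\setminus T}\alpha_i\ge(1-\ell)\zeta-\Psi'\ge\zeta/2-\Psi' .$$

To bound the denominators, let $W=V-(I+Q_T)^{-1}\succeq0$. Then $\beta_i\le1+\operatorname{tr}(Q_iW)$. Also $\operatorname{tr}W\le\operatorname{tr}((I+Q_T)W)=\ell\Psi'$. Hence
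$$\sum_{i\in U}(1+\beta_i)\le2|U|+\operatorname{tr}((H+KI)W)\le2K\tau+(1+K\ell)\Psi'\le10K\tau=\frac1{2\eta}.$$

If $\zeta/2>\Psi'$, some $i\notin T$ therefore lowers $\Psi'$ by at least $2\eta(\zeta/2-\Psi')$, and we add it. Otherwise we add nothing. In both cases the new potential is at most
$$\Psi+\eta\zeta-2\eta(\zeta/2-\Psi')=\Psi+2\eta\Psi'\le\Psi+1 .$$
After $\tau$ steps we have $H\preceq20K(I+Q_T)$. The claim follows from $Q_U\preceq H+KI$. □

**Lemma 10.** *Let $A_j\succeq0$ satisfy $\sum_jA_j=I$. Let $x\ne0$, and let $j(x)$ maximize $x^TA_jx$. Then*
$$\sum_j\|A_jx-\mathbf 1_{j=j(x)}x\|^2\le2\sum_j\operatorname{dist}(A_jx,\mathbb Rx)^2+\sum_jx^T(A_j-A_j^2)x .$$

*Proof.* Normalize $\|x\|=1$ and write the right side as $2e+f$. The numbers $\alpha_j=x^TA_jx$ are nonnegative and sum to one, so
$$1-f=\sum_j\|A_jx\|^2=e+\sum_j\alpha_j^2\le e+\alpha_{j(x)}.$$
The left side of the claim equals $2(1-\alpha_{j(x)})-f$, which is at most $2e+f$. □

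### Proof of Theorem 1

While the number $m$ of remaining forms exceeds $2^{46}\rho/\varepsilon^2$, apply Lemma 7 to the current weighted forms. Here $\delta<1$, and $[-\delta,\delta]^m\subset\mathcal P\subset[-1,1]^m$. The objective is strongly convex, so the ellipsoid method finds a point of $\mathcal P$ within distance $\delta$ of $z$ in polynomial time.

Round every coordinate within $\delta$ of $\pm1$ to that value, and call the result $\hat z$. Then $-2\delta F\preceq\sum_i\hat z_iF_i\preceq2\delta F$. Repeat the trial until at least $m/2$ coordinates equal $\pm1$, which takes at most two trials in expectation. Negate $\hat z$ if necessary so that at least $m/4$ coordinates equal $-1$. Multiply the $i$-th weight by $1+\hat z_i$.

Each round removes at least a quarter of the forms. Summing backwards from the last round, the errors $2\delta$ total at most
$$\frac{2^{18}\cdot2^{-23}\varepsilon}{1-\sqrt3/2}\le\frac\varepsilon4 .$$
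The final sum therefore lies between $1-\varepsilon/4$ and $e^{\varepsilon/4}$ times the original. Dividing the weights by $1-\varepsilon/4$ proves the general statement.

For data selection, take
$$M_i=x_iu_i^T,\qquad N_i=\begin{pmatrix}u_ix_i^T\\0\end{pmatrix},\qquad A=\begin{pmatrix}A_0\\v^T\end{pmatrix},\qquad B=A_0^T .$$
Then $p=q=r$ and $f_i(A,B)=2\|D_iA_0\|^2+(v^Tx_i)^2$. Setting $v=0$ gives the energy condition, and setting $A_0=0$ gives the covariance condition.

Finally, the pairs $(x_ix_i^T,L_i)$ lie in a space of dimension $r^2+r^4$. Carathéodory elimination, applied as the instances arrive, first reduces the data to that many weighted instances with exactly the same sums. It costs $\operatorname{poly}(r)$ per instance, and the remaining work is independent of $n$. □

### Proof of Theorem 2

Step 1 has distortion at most $2$ and preserves $\mathcal K$. We work with its $n_0$ rescaled vectors and assume $n_0>m$.

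By Lemma 8(b) and (c), deleting a member of least score from a complete set of size $j>2r-k$ preserves completeness. It multiplies $\Phi$ by at least $1-(2r-k)/j$. After Step 3, therefore,
$$\Phi(J)\ge\Phi([n_0])\Big/\binom{n_0}{2r-k}\ge2^{-n_0}\Phi([n_0]).$$
Each exchange in Step 4 multiplies $\Phi$ by at least $(1+\sigma)(\tau+1)/(m+1)>2$. Lemma 8(c) also gives $\Phi(J)\le\Phi([n_0])$, so there are at most $n_0$ exchanges.

Afterwards $s_i(J)\le\sigma$ for all $i\in U=[n_0]\setminus J$, and $2\le\sigma\le2n_0/(\tau+1)$. If $\tau=0$, Lemma 8(a) gives $S_U\preceq n_0\sigma S_J$ and $L_U\preceq n_0\sigma L_J$, and we retain $\mathcal I=J$.

Suppose $\tau\ge1$, and put $h=n_0/\tau$. Apply Lemma 9 with $Q_i=x_ix_i^T$, $M=\sigma S_J$, $K=h$, and $G=S_U$. Its hypotheses hold by Lemma 8(a), which also gives $\operatorname{tr}(M^{-1}G)\le|U|$. We obtain $T_1$ with
$$S_U\preceq21h(\sigma S_J+S_{T_1}). \tag{5}$$
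Using Lemma 8(d), then (5), and then Lemma 8(d) again,
$$\begin{aligned}
E_U(A)&\le2\sum_{i\in U}\|A'x_i\|^2+2\sum_{i\in U}\|C_iz\|^2\\
&\le42h\big(\sigma E_J(A)+2E_{T_1}(A)\big)+\langle A,GA\rangle,
\end{aligned}$$
where now
$$\langle A,GA\rangle=2\sum_{i\in U}\|C_iz\|^2+84h\sum_{i\in T_1}\|C_iz\|^2 .$$

Work on $\mathcal K^\perp$ and put $M=\sigma L_J+L_{T_1}$. Since $M\succeq\sigma L_J$ and $\|C_i\|_F^2\le\sigma$ for $i\in U$,
$$\operatorname{tr}(M^{-1}G)\le2n_0+84h\tau=86h\tau .$$
Lemma 9 thus applies with $Q_i=L_i$ and $K=86h$. It gives $T_2$ with
$$L_U\preceq1806h(\sigma L_J+L_{T_1}+L_{T_2}).$$
Retain $\mathcal I=J\cup T_1\cup T_2$, which has size at most $2r-k+3\tau$.

In both cases, using $\sigma\ge2$, we have
$$S_{\mathcal I}\preceq S_{[n_0]}\preceq\kappa_0S_{\mathcal I},\qquad L_{\mathcal I}\preceq L_{[n_0]}\preceq\kappa_0L_{\mathcal I}.$$
The final distortion is at most $2\kappa_0=O(1+r^2/(t+1)^2)$. Every step after the first takes $\operatorname{poly}(r)$ time. □

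### Proof of Theorem 3

Put $\tilde x_i=S_w^{-1/2}x_i$. The vectors $\sqrt{w_i}\,\tilde x_i$ are the whitened selected data; let $\tilde E$ be their energy. For $\tilde A=S_w^{-1/2}AS_w^{1/2}$, the bounds $I\preceq S_w\preceq\kappa I$ imply
$$\kappa^{-1}E_w(A)\le\tilde E(\tilde A)\le E_w(A),\qquad\kappa^{-1}\|A\|_F^2\le\|\tilde A\|_F^2\le\kappa\|A\|_F^2. \tag{6}$$

(a) By (6), the quotients $\tilde E(\tilde A)/\|\tilde A\|_F^2$ and $E(A)/\|A\|_F^2$ agree within a factor $\kappa^2$. Apply (2) and the Courant–Fischer theorem.

(b) Let $\mathcal I_j$ be the selected classes. Put
$$\tilde A_j=\sum_{i\in\mathcal I_j}w_i\tilde x_i\tilde x_i^T,\qquad A_j=S_w^{1/2}\tilde A_jS_w^{-1/2}.$$
The $j$-th block of $X_w^\dagger x_l$ has squared norm $\tilde x_l^T\tilde A_j\tilde x_l$. So the output classes $T_j$ are formed by the rule in Lemma 10.

We have $\sum_j\operatorname{tr}(\tilde A_j-\tilde A_j^2)=\gamma$, and (1) gives $\sum_j\tilde E(\tilde A_j)\le\gamma$. Since $S_w^{-1/2}$ is a contraction, (6) yields
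$$\sum_{j,l}\operatorname{dist}(\tilde A_j\tilde x_l,\mathbb R\tilde x_l)^2\le\sum_jE(A_j)\le\sum_jE_w(A_j)\le\kappa\gamma .$$
Also $\sum_l\tilde x_l\tilde x_l^T=S_w^{-1}\preceq I$. Summing Lemma 10 over all $\tilde x_l$ therefore bounds the squared residuals by $(2\kappa+1)\gamma$. Multiply each residual by $S_w^{1/2}$ and use (1):
$$\sum_j\operatorname{cut}(T_j)+\sum_j\|A_j-S_{T_j}\|_F^2\le\kappa(2\kappa+1)\gamma\le3\kappa^2\gamma .$$

For the volumes, note that $\operatorname{vol}(T_j)\ge\|S_{T_j}\|_F^2$ and
$$\|A_j\|_F^2\ge\operatorname{tr}A_j^2=\operatorname{tr}\tilde A_j^2\ge\operatorname{vol}(\mathcal I_j)-\gamma .$$
The triangle inequality gives $\sqrt{\operatorname{vol}(T_j)}\ge\sqrt{\operatorname{vol}(\mathcal I_j)}-(1+\sqrt3\kappa)\sqrt\gamma$, and $1+\sqrt3\kappa\le3\kappa$.

(c) Given classes $T_j$, label the selected instances by Lemma 10 with $A_j=S_{T_j}$. By (1), $\sum_jE_w(A_j)\le\kappa\gamma$. Also $\sum_j\operatorname{tr}(S_w(A_j-A_j^2))\le\kappa\gamma$. The $w$-weighted squared residuals therefore sum to at most $3\kappa\gamma$. Multiplying them by $S_w^{-1/2}$ cannot increase this sum. Identity (1) for the whitened selected data gives the cut bound, and the volume argument of (b) applies with the two data sets exchanged. □

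### Proof of Theorem 4

(a) Put $s=r-k+1$ and choose an integer $H>\kappa r$. Before whitening, the data consist of $H$ copies of each of $e_1,\dots,e_r$, together with the vectors $(e_a-e_b)/\sqrt2$ for $1\le a<b\le s$. They have rank $r$ and $k$ components.

Their covariance lies between $HI$ and $2HI$. So for a selection of distortion at most $\kappa$, the Euclidean energies in these coordinates satisfy $E/2\le E_w\le2\kappa E$. Regard the selected pairs as a weighted graph on $[s]$, and write $w(\partial T)$ for the weight leaving $T\subset[s]$. Taking $A=\operatorname{diag}(\mathbf 1_T)$ gives
$$\tfrac12|T|(s-|T|)\le w(\partial T)\le2\kappa|T|(s-|T|). \tag{7}$$

This graph is therefore connected, and its weighted degrees are at most $2\kappa s$. The pairs contribute at most $\kappa s<H$ to each diagonal entry of the selected covariance. That entry must be at least $H$, so a copy of every $e_a$ is selected. The size is thus $r+(s-1)+t=2r-k+t$ for some $t\ge0$, and the graph has at most $s-1+t$ edges.

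It remains to show that $t+1\ge s/(22\kappa)$. We may assume $t+1\le s/2$. Fix a spanning tree. Delete its centroid and one endpoint of each edge outside the tree. At most $t+1$ vertices are deleted, and each remaining component has at most $s/2$ vertices. Some union $T$ of components then satisfies $s/4\le|T|\le s/2$. Every edge leaving $T$ ends at a deleted vertex, so (7) gives
$$3s^2/32\le w(\partial T)\le2\kappa s(t+1).$$
Hence $t+1\ge3s/(64\kappa)\ge s/(22\kappa)$.

(b) Take the vectors $(e_a-e_b)/\sqrt{r+1}$ for $1\le a<b\le r+1$. Their covariance is the projection $\Pi$ onto $\mathbf 1^\perp$, so they are whitened in that $r$-dimensional space.

Suppose a selection has size $m\le r^2/4$ and distortion at most $1+\varepsilon$. Then $S_w$ is the Laplacian of a graph with $m$ edges, and $\Pi\preceq S_w\preceq(1+\varepsilon)\Pi$. Its edge weights $\omega_e$ sum to $\frac12\operatorname{tr}S_w\ge r/2$. Considering only the off-diagonal entries at these edges,
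$$r\varepsilon^2\ge\|S_w-\Pi\|_F^2\ge2\sum_e\Big(\omega_e-\frac1{r+1}\Big)^2\ge\frac2m\Big(\frac r2-\frac m{r+1}\Big)^2\ge\frac{r^2}{8m}.$$
Thus $m\ge r/(8\varepsilon^2)$. □
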